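# The sample complexity of Generative Adversarial Networks as non-monotone games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative adversarial networks (GANs) are trained by seeking an equilibrium of a two-player game whose costs are known only through samples. If the pseudogradient is monotone, the number of samples required does not depend on the number $n$ of parameters. GANs are seldom monotone, and we determine what this costs. When monotonicity is violated by at most $\rho$, the best equilibrium error achievable from $N$ samples is of order $N^{-1/2}+\min\{\rho,\sqrt{n/N}\}$, up to a logarithmic factor in the first term. The main result is the lower bound, which holds for every algorithm, even with unlimited computation. It applies both to first-order equilibria of zero-sum GANs and to Nash equilibria of games with strongly convex costs. In particular, min–max problems are statistically harder than nonconvex minimization.

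## I. Introduction

Generative adversarial networks (GANs) learn a probability distribution from a training set by letting two neural networks compete [1]. The generator turns noise into synthetic data, and the discriminator tries to tell these data from real ones. In many applications real data are expensive, and the networks have far more parameters than there are training samples.

Since the cost of each network is an expected value that depends on the other network, training is a stochastic Nash equilibrium problem. It can therefore be studied as a stochastic variational inequality [2]. Franci and Grammatico [3] follow this route with a stochastic relaxed forward–backward (SRFB) algorithm, derived from [4]. They distinguish two regimes: a fixed mini-batch leads to a neighbourhood of a solution, while a very large supply of samples leads to an exact one. Both results assume a monotone pseudogradient, a property that, as they observe, GANs seldom have. This raises a basic question: how many samples does an equilibrium require once monotonicity fails?

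Two kinds of answers are available. Uniform convergence gives accuracy $\varepsilon$ from about $n/\varepsilon^2$ samples, where $n$ is the number of parameters [5], [6]. On the other hand, a number of samples independent of $n$ suffices for monotone problems [7], for stationary points in nonconvex minimization [8], and for zero-sum games with a concave maximizer [9]. Uniform convergence is also known to be misleading in stochastic convex optimization, where empirical minimizers may need order $n$ samples although other algorithms do not [10], [11]. One might thus hope that a suitable algorithm removes the factor $n$ for all smooth games, at least if running time is ignored.

Existing hardness results do not exclude this. Computing fixed points, Nash equilibria and min–max points is intractable [12]–[14], and for min–max problems this was recently extended to product constraints [15], [16]. However, those instances are deterministic. A learner that may inspect a sampled cost function everywhere solves them with one sample. Stochastic lower bounds such as [17] likewise rely on access to the costs being local.

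In this paper we prove that the factor $n$ cannot be removed. If monotonicity is violated by at most $\rho$, the optimal error from $N$ samples is of order
$$
\frac1{\sqrt N}+\min\Big\{\rho,\sqrt{\frac nN}\Big\},
$$
up to a logarithmic factor in the first term. Hence non-monotone games have two intrinsic regimes. With few samples, a restarted SRFB algorithm reaches a neighbourhood of size $\rho$. To go substantially below that level, every method needs order $n/\varepsilon^2$ samples. The upper bounds adapt known arguments. The lower bound is our contribution. To our knowledge, it is the first to show that first-order equilibria of smooth games in Euclidean geometry cannot be learned from a dimension-free number of samples.

## II. Generative Adversarial Networks

The generator is a function $g(z,x_{\rm g})$ of a noise variable $z$ and of parameters $x_{\rm g}\in\Omega_{\rm g}\subseteq\mathbb R^{n_{\rm g}}$. The discriminator is a function $d(v,x_{\rm d})\in[0,1]$ of a data point $v$ and of parameters $x_{\rm d}\in\Omega_{\rm d}\subseteq\mathbb R^{n_{\rm d}}$. As in [3], both are differentiable, and the discriminator maximizes
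$$
\Phi(x_{\rm g},x_{\rm d})=\mathbb E[\phi(d(v,x_{\rm d}))]-\mathbb E[\phi(d(g(z,x_{\rm g}),x_{\rm d}))],\tag{1}
$$
where $v$ is a real sample and $\phi$ is a measuring function, such as the logarithm. In a *zero-sum GAN* the generator minimizes $\Phi$. Otherwise, it has a cost function of its own.

The law of $z$ is chosen by the designer. Thus the only unknown part of (1) is the first term, which does not involve the generator. Our lower bound respects this structure.

## III. Stochastic Nash equilibrium problems

Let $\boldsymbol x=\operatorname{col}(x_{\rm g},x_{\rm d})\in\boldsymbol\Omega=\Omega_{\rm g}\times\Omega_{\rm d}$ and $n=n_{\rm g}+n_{\rm d}$. Agent $i\in\{{\rm g},{\rm d}\}$ minimizes $\mathbb J_i(\boldsymbol x)=\mathbb E[J_i(\boldsymbol x,\xi)]$ over $x_i$, where $J_i$ is continuously differentiable in $\boldsymbol x$ and integrable in $\xi$. By a *game* we mean the sets $\Omega_i$ and the functions $J_i$. The law $\mathbb P$ of $\xi$ is unknown. The sampled and expected pseudogradients are
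$$
F(\boldsymbol x,\xi)=\operatorname{col}\big(\nabla_{x_{\rm g}}J_{\rm g}(\boldsymbol x,\xi),\nabla_{x_{\rm d}}J_{\rm d}(\boldsymbol x,\xi)\big),\qquad \mathbb F(\boldsymbol x)=\mathbb E[F(\boldsymbol x,\xi)].
$$
Norms are Euclidean, and derivatives are measured in operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Assumption 1.** The set $\boldsymbol\Omega$ is nonempty, compact, convex and contained in the unit ball. ∎

**Assumption 2.** There is $\ell(\xi)$ with $\mathbb E[\ell(\xi)^2]\le1$ such that $F(\cdot,\xi)$ is bounded by $\ell(\xi)$ and $\ell(\xi)$-Lipschitz continuous on $\boldsymbol\Omega$. ∎

The next assumption quantifies the failure of monotonicity. The monotone case is $\rho=0$, while for $\rho=1$ the assumption follows from Assumption 2.

**Assumption 3.** For a given $\rho\in[0,1]$ and all $\boldsymbol x,\boldsymbol y\in\boldsymbol\Omega$, we have $\langle\mathbb F(\boldsymbol x)-\mathbb F(\boldsymbol y),\boldsymbol x-\boldsymbol y\rangle\ge-\rho\|\boldsymbol x-\boldsymbol y\|^2$. ∎

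We assess a point by
$$
\operatorname{err}(\boldsymbol x)=\max_{\boldsymbol y\in\boldsymbol\Omega}\langle\mathbb F(\boldsymbol x),\boldsymbol x-\boldsymbol y\rangle.\tag{2}
$$
Its zeros are the solutions of the variational inequality, that is, the first-order equilibria. They exist by [18, Cor. 2.2.5]. If each $\mathbb J_i$ is convex in $x_i$, they are the stochastic Nash equilibria, and (2) is an upper bound on the *Nash gap*
$$
\sum_i\Big(\mathbb J_i(\boldsymbol x)-\min_{y_i\in\Omega_i}\mathbb J_i(y_i,x_{-i})\Big).
$$

**Definition 1.** A *learner* is a measurable, possibly randomized, map from $N$ independent samples $\xi_1,\dots,\xi_N$ to a point $\hat{\boldsymbol x}\in\boldsymbol\Omega$. It may depend on the game and on $\rho$, but not on $\mathbb P$.

A learner can therefore evaluate each sampled cost at every point and reuse the data without limit.

**Remark 1.** The gap function in [3] evaluates $\mathbb F$ at $\boldsymbol y$ instead of $\boldsymbol x$. Without monotonicity it may have no zero, which is why we use (2). Note also that, at a given point, the sample mean of $F$ estimates (2) with expected error at most $2/\sqrt N$. So the number of samples needed to *check* an equilibrium does not depend on $n$. ∎

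## IV. Stochastic relaxed forward–backward with restarts

Our first learner uses one sample and one projection per iteration. It combines the SRFB iteration of [3] with recursive regularization, a technique introduced in [19] and applied to monotone problems in [20], [21].

**Algorithm 1: Restarted SRFB**

*Initialization:* $\delta\in[0,1)$, $\boldsymbol z_1\in\boldsymbol\Omega$, $S=\lceil\log_2N\rceil$, $K=\lfloor N/S\rfloor$ and $\mu_j=2^{j-S}$.

*Stage $j=1,\dots,S$:* Let $F_j(\boldsymbol x,\xi)=F(\boldsymbol x,\xi)+\rho\boldsymbol x+\sum_{i\le j}\mu_i(\boldsymbol x-\boldsymbol z_i)$ and $\boldsymbol x^1=\bar{\boldsymbol x}^1=\boldsymbol z_j$. For $k=1,\dots,K$, draw a fresh sample $\xi^k$, set $\lambda_k=[(1-\delta)\mu_j(k+1)]^{-1}$ and update
$$
\begin{aligned}
\boldsymbol x^{k+1}&=\operatorname{proj}_{\boldsymbol\Omega}[\bar{\boldsymbol x}^k-\lambda_kF_j(\boldsymbol x^k,\xi^k)],\\
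\bar{\boldsymbol x}^{k+1}&=(1-\delta)\boldsymbol x^{k+1}+\delta\bar{\boldsymbol x}^k.
\end{aligned}
$$
Then set $\boldsymbol z_{j+1}=\bar{\boldsymbol x}^{K+1}$.

*Output:* $\hat{\boldsymbol x}=\boldsymbol z_{S+1}$.

**Theorem 1.** Under Assumptions 1–3, for $N\ge2$, the output of Algorithm 1 satisfies
$$
\mathbb E[\operatorname{err}(\hat{\boldsymbol x})]\le2\rho+\frac{116\,\lceil\log_2N\rceil^{3/2}}{\sqrt{(1-\delta)N}}.
$$

*Proof.* See Appendix B. ∎

## V. Sample average approximation

The bound of Theorem 1 is independent of $n$, but it does not vanish as $N$ grows. With many samples, one can instead replace $\mathbb F$ by
$$
F^{\rm SAA}(\boldsymbol x)=\frac1N\sum_{s=1}^NF(\boldsymbol x,\xi_s)
$$
and solve the resulting deterministic problem. This is sample average approximation (SAA) in the classical sense [5], with one fixed batch. The following guarantee is standard.

**Theorem 2.** Under Assumptions 1 and 2, let $\hat{\boldsymbol x}$ be a measurably selected solution of the variational inequality defined by $F^{\rm SAA}$ on $\boldsymbol\Omega$. Then $\mathbb E[\operatorname{err}(\hat{\boldsymbol x})]\le C\sqrt{n/N}$.

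*Proof.* See Appendix C. ∎

## VI. Lower bounds

We now show that, up to the logarithm in Theorem 1, no learner improves on the better of these two.

### A. Illustrative example

The term $N^{-1/2}$ is already present in a monotone zero-sum game. Let $\Omega_{\rm g}=\{0\}$, $\Omega_{\rm d}=[-1,1]$ and $J_{\rm d}=-J_{\rm g}=\xi x_{\rm d}$. Let $\xi\in\{-1,1\}$ have mean $\pm\nu$, with $\nu=1/(4\sqrt N)$.

Under the two laws, the errors of a point are $\nu(1\pm x_{\rm d})$, and their sum is $2\nu$. The Kullback–Leibler divergence between the two laws of the data is at most $3N\nu^2$. By Pinsker's inequality, their total variation distance is less than $1/2$. Hence every learner has expected error at least $\nu/2$ under one of them.

### B. Non-monotone GAN games

We consider two types of games. In both, the discriminator has the payoff (1) with $\phi=\log$.

- **Type Z:** the game is a zero-sum GAN.
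- **Type C:** for both agents, $J_i(\cdot,\xi)$ is convex in $x_i$ for every $\xi$, and $\mathbb J_i$ is strongly convex in $x_i$.

A game of both types is monotone. Our main result shows that neither property alone reduces the number of samples required.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $n\ge204$, $N\ge1$ and $\rho\in(0,1]$. For each of the types Z and C, there are a game and a finite family of laws, all satisfying Assumptions 1–3, such that every learner obeys
$$
\Pr\Big[\operatorname{err}(\hat{\boldsymbol x})\le c\min\big\{\rho,\sqrt{n/N}\big\}\Big]\le14\,e^{-n/612}
$$
under some law of the family. For type C, the same holds for the Nash gap. In these games the data enter only through a function of $x_{\rm d}$, and all other terms of the costs are known quadratic functions.

*Proof.* See Appendix D. ∎

The idea is to place the equilibria at the end of a hidden path through exponentially many sites. An informative sample shows a random half of the edges. Until order $n$ such samples have been seen, exponentially many edges are still missing. The true end of the path then looks exactly like the ends of the other visible fragments.

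Several ingredients come from earlier work. Hidden paths and their Euclidean encoding go back to [12], [13]. Samples indexed by random subsets of a packing appear in [11], and rare informative samples with large weight appear in [17]. The passage to zero-sum games borrows the coupling $\langle V(q),p-q\rangle$ from [14]. From [15] it borrows the use of inner copies of a hard problem, with quadratic penalties of either sign. The new elements are the fragment argument, a path field that is a gradient in all but two coordinates, and a periodic gadget. The last two allow us to use only eight inner copies, which keeps the bound linear in $n$.

Let $\mathcal R(n,N,\rho)$ be the supremum, over games with $n$ parameters, of $\inf_{\hat{\boldsymbol x}}\sup_{\mathbb P}\mathbb E[\operatorname{err}(\hat{\boldsymbol x})]$. Here $\mathbb P$ ranges over the laws that satisfy Assumptions 1–3.

**Corollary 1.** For all $n,N\ge2$ and $\rho\in[0,1]$,
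$$
c\Big(\frac1{\sqrt N}+\min\Big\{\rho,\sqrt{\frac nN}\Big\}\Big)\le\mathcal R(n,N,\rho)\le C\Big(\frac{\log^{3/2}N}{\sqrt N}+\min\Big\{\rho,\sqrt{\frac nN}\Big\}\Big).
$$
Moreover, for $0<\varepsilon<c\rho$, the number of samples necessary and sufficient for expected error $\varepsilon$ is $\Theta(n/\varepsilon^2)$, with no logarithmic factor.

*Proof.* The upper bounds are Theorems 1 and 2. For $n\ge2040$ the probability in Theorem 3 is at most $1/2$, and we combine that theorem with Section VI-A. For $n<2040$, Section VI-A alone suffices. ∎

If the exact expected value is available, the statistical obstacle disappears, but the same games remain hard to solve. Exponential query bounds for min–max problems are due to [14], [16]. Our construction gives one at constant accuracy, with an exponent linear in $n$.

**Corollary 2.** Let $n\ge918$. There is a finite family of zero-sum GANs, satisfying Assumptions 1 and 2, with the following property. Any randomized algorithm that accesses them through at most $2^{n/102-9}$ exact evaluations of $(\Phi,\mathbb F)$ returns, on some member, a point with error greater than $c$ with probability at least $2/3$.

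*Proof.* See Appendix E. ∎

**Remark 2.** These are worst-case results. The discriminators are built for the proof, and the constants are not optimized. The dependence on $n$ is not caused by heavy tails: if we require $\ell(\xi)\le1$ for every $\xi$, the same proof gives the lower bound $c\min\{\rho,n/N\}$. Thus order $n$ samples are still necessary at a fixed small accuracy. We do not determine the exact dependence on $\varepsilon$ in that smaller class. ∎

## VII. Conclusion

Monotonicity affects how much data a game requires, in addition to how hard the game is to solve. If it is violated by $\rho$, the restarted SRFB algorithm reaches accuracy of order $\rho$ with a number of samples independent of the size of the networks. Below that level, order $n/\varepsilon^2$ samples are necessary in the worst case, and sample average approximation is optimal.

## Appendix A. Preliminary results

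For a mapping $V$ on a compact convex set $\mathcal X$, write $\operatorname{gap}(V,u)=\max_{u'\in\mathcal X}\langle V(u),u-u'\rangle$. On a product set, the gap is the sum of the gaps of the blocks, and each of these is nonnegative.

**Lemma 1.** Let $\mathcal T\subset\mathbb R^k$ lie in a ball of radius 2. Let $h(\cdot,\xi)$ be $L(\xi)$-Lipschitz on $\mathcal T$ and vanish at a point that does not depend on $\xi$. Then
$$
\mathbb E\sup_{t\in\mathcal T}\Big(\frac1N\sum_{s=1}^Nh(t,\xi_s)-\mathbb E[h(t,\xi)]\Big)\le C\sqrt{k\,\mathbb E[L(\xi)^2]/N}.
$$

*Proof.* By symmetrization [22, Lem. 2.3.1], the left side is at most $2\,\mathbb E\sup_t|N^{-1}\sum_s\epsilon_sh(t,\xi_s)|$, with independent random signs $\epsilon_s$. Given the samples, this process is sub-Gaussian for the metric $N^{-1}(\sum_sL(\xi_s)^2)^{1/2}\|t-t'\|$. For $r\le4$, the set $\mathcal T$ is covered by $(8/r)^k$ balls of radius $r$. Dudley's entropy bound [22, Cor. 2.2.8] and Jensen's inequality give the claim. ∎

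The next lemma builds an unbiased estimate of a function from a random half of the data that define it.

**Lemma 2.** Let $E$ be a finite set, and let $(f_A)_{A\subseteq E}$ be $C^2$ functions whose first and second derivatives are bounded by $L$ on a set $\mathcal W$. Suppose that for each point of $\mathcal W$ there is $I\subseteq E$, with $|I|\le k$, such that $f_A=f_{A\cap I}$ near that point for all $A$. For $D\subseteq E$, define
$$
\hat f_D=\sum_{A'\subseteq D}2^{|A'|}\sum_{A\subseteq A'}(-1)^{|A'\setminus A|}f_A.
$$
Then the first and second derivatives of $\hat f_D$ are bounded by $5^kL$ on $\mathcal W$. If $D$ is a uniformly random subset of $E$, then $\mathbb E[\hat f_D]=f_E$.

*Proof.* Since $\Pr[A'\subseteq D]=2^{-|A'|}$, the last claim is Möbius inversion. Near a given point, the inner sum vanishes unless $A'\subseteq I$, because its terms cancel in pairs. Finally, $\sum_{A'\subseteq I}4^{|A'|}\le5^k$. ∎

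## Appendix B. Proof of Theorem 1

Fix a stage $j$ and condition on the previous stages. Since $\sum_i\mu_i\le2$, the mean $\mathbb F_j$ of $F_j$ is 4-Lipschitz, and $\mathbb E\|F_j(\boldsymbol x,\xi)\|^2\le\mathbb E(\ell(\xi)+5)^2\le36$. By Assumption 3, $\mathbb F_j$ is $\mu_j$-strongly monotone. Let $\boldsymbol x_j^*$ solve its variational inequality, and set $D_k=\mathbb E\|\bar{\boldsymbol x}^k-\boldsymbol x_j^*\|^2$.

Convexity of the squared norm and nonexpansiveness of the projection give
$$
D_{k+1}\le D_k-2(1-\delta)\lambda_k\,\mathbb E\langle\mathbb F_j(\boldsymbol x^k),\bar{\boldsymbol x}^k-\boldsymbol x_j^*\rangle+36(1-\delta)\lambda_k^2.
$$
The inner product is at least $\mu_j\|\bar{\boldsymbol x}^k-\boldsymbol x_j^*\|^2-8\|\boldsymbol x^k-\bar{\boldsymbol x}^k\|$. The last norm is zero for $k=1$. For $k\ge2$ it equals $\delta\|\boldsymbol x^k-\bar{\boldsymbol x}^{k-1}\|$, so its mean is at most $6\lambda_{k-1}\le9\lambda_k$. Therefore
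$$
D_{k+1}\le\frac{k-1}{k+1}D_k+\frac{180}{(1-\delta)\mu_j^2(k+1)^2}.
$$
Multiply by $k(k+1)$ and sum over $k$. With $e_j=\|\boldsymbol z_{j+1}-\boldsymbol x_j^*\|$ and $K+1\ge N/S$, we obtain
$$
\mathbb E[\mu_je_j]\le\sqrt{\frac{180\,S}{(1-\delta)N}}.\tag{3}
$$

Next, add the variational inequalities of stages $j$ and $j+1$. Monotonicity of $\mathbb F_j$ yields $\langle\boldsymbol x_{j+1}^*-\boldsymbol z_{j+1},\boldsymbol x_j^*-\boldsymbol x_{j+1}^*\rangle\ge0$. The two vectors in this product have a sum of norm $e_j$, so each has norm at most $e_j$. Thus $\|\boldsymbol x_S^*-\boldsymbol z_i\|\le\sum_{j=i-1}^{S-1}e_j$ for $2\le i\le S$. By the variational inequality of the last stage,
$$
\operatorname{err}(\boldsymbol x_S^*)\le2\rho+2\sum_{i=1}^S\mu_i\|\boldsymbol x_S^*-\boldsymbol z_i\|\le2\rho+\frac8N+8\sum_{j=1}^{S-1}\mu_je_j.
$$
The function (2) is 3-Lipschitz and $\mu_S=1$, so $\operatorname{err}(\hat{\boldsymbol x})\le\operatorname{err}(\boldsymbol x_S^*)+3\mu_Se_S$. The claim follows from (3) and $8+8\sqrt{180}<116$. ∎

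## Appendix C. Proof of Theorem 2

Since $\operatorname{gap}(F^{\rm SAA},\hat{\boldsymbol x})=0$, we have $\operatorname{err}(\hat{\boldsymbol x})\le2\sup_{\boldsymbol x}\|F^{\rm SAA}(\boldsymbol x)-\mathbb F(\boldsymbol x)\|$. Apply Lemma 1 to $h((\boldsymbol x,\boldsymbol y),\xi)=\langle\boldsymbol y,F(\boldsymbol x,\xi)\rangle$, with $\boldsymbol x\in\boldsymbol\Omega$ and $\|\boldsymbol y\|\le1$. This function is $2\ell(\xi)$-Lipschitz and vanishes for $\boldsymbol y=0$. ∎

## Appendix D. Proof of Theorem 3

We encode a path in a vector field (Step 1), the field in a min–max problem (Step 2), and that problem in games of types Z and C (Step 3). We then normalize the games (Step 4) and show that the samples do not reveal the end of the path (Step 5).

Let $m=\lfloor n/102\rfloor-1\ge1$. Choose a maximal set of points $a_0=0,a_1,\dots,a_M$ in the ball of radius 6 of $\mathbb R^m$ with pairwise distances at least 3. The balls of radius 3 around them cover that ball, so $M+1\ge2^m$.

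A *path* is an ordering $i_0=0,i_1,\dots,i_M$ of $\{0,\dots,M\}$. We identify it with its edge set $E=\{(i_k,i_{k+1}):0\le k<M\}$ and call $i_M$ its *end*.

### Step 1. A field that vanishes only at the end of the path

Identify $\mathbb R^2$ with $\mathbb C$. We use points $u=(\zeta,y)\in\mathbb C\times\mathbb R^{2m}$ and the domain
$$
\mathcal X=[-3,3]^2\times\{y:\|y\|\le10\}.
$$
The *label* of $u$ is the index $i$ with $\|y-(a_i,a_i)\|<1$ if there is one, and is $0$ otherwise.

Fix a $C^\infty$ function $\omega$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, with $\omega'>0$ on $(0,1)$ and $\omega(\frac12)=\frac12$. Define
$$
\omega_0(t)=\omega(2t+\tfrac12),\quad\chi(s)=\max\{1-s,0\}^4,\quad\kappa(\zeta)=\omega(2|\zeta|-1),\quad W(\zeta)=e^{2\pi{\rm i}\,\omega(|\zeta|-1)}.
$$
Thus $W=1$ unless $1<|\zeta|<2$, and $W=-1$ exactly when $|\zeta|=\frac32$. We call $t\in\mathbb R$ an *angle* of $\zeta\ne0$ if $\zeta=|\zeta|e^{2\pi{\rm i}t}$.

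*Edges.* For an edge $e=(i,j)$, let
$$
\gamma_e(t)=\big(a_i+\omega(4t-2)(a_j-a_i),\ a_i+\omega(4t-1)(a_j-a_i)\big),
$$
$$
b_e(\zeta,y)=\kappa(\zeta)\sum_{t\text{ angle of }\zeta}\big(\omega_0(t)-\omega_0(t-1)\big)\,\chi(\|y-\gamma_e(t)\|^2),
$$
with $b_e=0$ at $\zeta=0$. Only angles in $[-\frac14,\frac54]$ contribute. The function $b_e$ is $C^3$. Since $\|a_j-a_i\|\le12$ and $\kappa=0$ for $|\zeta|\le\frac12$, its derivatives up to order three are bounded by an absolute constant. For a set $A$ of edges, put $b_A=\sum_{e\in A}b_e$.

Let $E$ be a path. The formulas $\gamma(t)=\gamma_{(i_k,i_{k+1})}(t-k)$, for $t\in[k-\frac14,k+\frac54]$, agree on overlaps and define a curve on $[-\frac14,M+\frac14]$. Within this domain, the first block of $\gamma$ equals $a_{i_k}$ on $[k,k+\frac12]$, and the second block equals $a_{i_k}$ on $[k-\frac12,k]$. Hence
$$
\|\gamma(t)-\gamma(t')\|\ge3\quad\text{whenever }t-t'\in\mathbb Z\setminus\{0\}.\tag{4}
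$$
The weights of the edges telescope, so
$$
b_E(\zeta,y)=\kappa(\zeta)\sum_{t\text{ angle of }\zeta}\Lambda(t)\,\chi(\|y-\gamma(t)\|^2),\qquad\Lambda(t)=\omega_0(t)-\omega_0(t-M),
$$
where the sum runs over the domain of $\gamma$. By (4), at most one angle satisfies $\|y-\gamma(t)\|\le1$. In particular,
$$
\text{each point lies in the support of }b_e\text{ for at most two edges }e\in E.\tag{5}
$$

*The start of the path.* Let $\mathcal N\subset\mathbb C$ be the set of points within distance $\frac14$ of the segment $[0,\frac32]$. Each $\zeta\in\mathcal N$ with $|\zeta|\ge\frac12$ has an angle $t_\zeta\in[-\frac1{12},\frac1{12}]$, and $\omega_0(t_\zeta)>0$. On $\mathcal N$, define the smooth planar field
$$
H^\circ(\zeta)=\zeta\,\big[1+\omega_0(t_\zeta)(W(\zeta)-1)\big],
$$
which is understood to equal $\zeta$ for $|\zeta|\le1$.

Its only zeros are $0$ and $\frac32$. The first has index $+1$. At the second, the Jacobian has zero diagonal and two negative off-diagonal entries, so the index is $-1$. Hence $H^\circ$ has winding number zero along $\partial\mathcal N$, and it has a smooth logarithm on a collar of $\partial\mathcal N$ in $\mathcal N$.

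Multiply this logarithm by a cutoff that is supported in the collar and equals 1 near $\partial\mathcal N$. We obtain a smooth function $h^\circ$ on $\mathcal N$. Set $Z=e^{h^\circ}-H^\circ$ on $\mathcal N$ and $Z=0$ elsewhere. Then $Z$ is smooth, it does not depend on $m$ or $E$, and
$$
H^\circ+Z\ne0\quad\text{on }\mathcal N.\tag{6}
$$

*The field.* For a subset $A$ of a path, define
$$
P_A=\tfrac12(1-\kappa)\|y\|^2-b_A,\qquad H_A=\zeta\,[1+b_A(W-1)]+\chi(\|y\|^2)Z,\qquad V_A=(H_A,\nabla_yP_A).
$$
By (5), the functions $P_A,V_A$ and their first two derivatives are bounded on the ball of radius 50 by an absolute constant $L$.

If $|\zeta|\ge2$, then $H_A=\zeta$. If $\|y\|\ge9.5$, then $\nabla_yP_A=(1-\kappa)y$, because $\|\gamma_e\|\le6\sqrt2<8.5$. Consequently, there is an absolute $\lambda_0>0$ such that
$$
u-\lambda_0V_A(u)\in\mathcal X\quad\text{for all }u\in\mathcal X.\tag{7}
$$

**Lemma 3.** There is an absolute $\varepsilon_0>0$ with the following property. If $E$ is a path and the label of $u\in\mathcal X$ is not its end, then $\|V_E(u)\|\ge\varepsilon_0$ and $\operatorname{gap}(V_E,u)\ge\varepsilon_0$.

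*Proof.* By (7), the gap is at least $\lambda_0\|V_E(u)\|^2$. It therefore suffices to bound the norm from below.

*Case 1: $\zeta\in\mathcal N$ and $\|y\|\le1$.* Here $b_E=\kappa\,\omega_0(t_\zeta)\chi(\|y\|^2)$, where terms with the factor $\kappa$ are zero for $|\zeta|\le\frac12$. Hence
$$
H_E=\zeta+\chi(\|y\|^2)(H^\circ+Z-\zeta),\qquad\nabla_yP_E=\big[1-\kappa-2\kappa\,\omega_0(t_\zeta)\chi'(\|y\|^2)\big]y.
$$
So $\|V_E\|$ is a continuous function of $(\zeta,\|y\|)\in\mathcal N\times[0,1]$ that does not depend on $m$ or $E$. It has no zero:

- for $y=0$, this is (6);
- for $0<\|y\|<1$, the bracket is positive;
- for $\|y\|=1$, we have $H_E=\zeta$, and at $\zeta=0$ we have $\nabla_yP_E=y$.

Compactness gives an absolute lower bound.

*Case 2: all other points.* Now $\chi(\|y\|^2)Z(\zeta)=0$. If $|\zeta|\le\frac14$, then $\zeta\in\mathcal N$, so $\|\nabla_yP_E\|=\|y\|>1$. If $|\zeta|>\frac14$ and $b_E(W-1)=0$, then $|H_E|>\frac14$.

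It remains to consider $1<|\zeta|<2$ and an angle $t$ with $s=\|y-\gamma(t)\|<1$. In this situation,
$$
\|V_E\|^2\ge\big|1+\Lambda(t)\chi(s^2)(W-1)\big|^2+4\Lambda(t)^2s^2\chi'(s^2)^2.
$$
The right side is a fixed continuous function of $(|\zeta|,\Lambda(t),s)\in[1,2]\times[0,1]^2$. Its first term vanishes only if $W=-1$ and $\Lambda(t)\chi(s^2)=\frac12$. The second term then vanishes only if $s=0$. So its only zero is $(\frac32,\frac12,0)$.

By compactness, if $\|V_E\|$ is below a suitable absolute constant, then $|\zeta|$ is within $\frac1{100}$ of $\frac32$, and $t$ is within $\frac1{100}$ of $0$ or of $M$. If $t$ is near $0$, then $\zeta\in\mathcal N$ and $\|y\|<1$, which is Case 1. If $t$ is near $M$, the label of $u$ is $i_M$. Both possibilities are excluded. ∎

### Step 2. A min–max problem

The field $V_E$ is a gradient in $y$, so only the two coordinates of $\zeta$ need a force that does not come from a potential. We obtain it from a game that depends periodically on a parameter $\tau$. At approximate equilibria that do not reveal the end of the path, two shifted copies of this game have a positive total derivative in $\tau$.

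Define
$$
G_A(p,q,\tau)=\alpha(\tau)\langle V_A(q),p-q\rangle+\beta(\tau)\|p-q\|^2,
$$
where $\alpha=\cos^4\tau$ and $\beta=(2L+1)\sin\tau\cos^3\tau$. The minimizer controls $p\in\mathcal X$, and the maximizer controls $q\in\mathcal X$.

**Lemma 4.** There are absolute $\varepsilon_1,c_1>0$ with the following property. Let $E$ be a path whose end is not the label of $q$. Suppose that, for a given $\tau$, the gap of $(\nabla_pG_E,-\nabla_qG_E)$ at $(p,q)$ is at most $\varepsilon_1$. Then $\partial_\tau G_E\ge-c_1$. If also $\cos^2\tau\ge\frac12$, then $\partial_\tau G_E\ge2c_1$.

*Proof.* Let $\varepsilon$ be the gap, $h=\langle V_E(q),p-q\rangle$ and $r=\|p-q\|^2$. The deviation of the minimizer from $p$ to $q$ gives $\alpha h+2\beta r\le\varepsilon$. The deviation of the maximizer from $q$ to $p$ gives
$$
\alpha\langle\nabla V_E(q)(p-q),p-q\rangle-\alpha h-2\beta r\le\varepsilon.
$$
Together, these imply $|\alpha h+2\beta r|\le\alpha Lr+\varepsilon$. For $\cos\tau\ne0$, direct differentiation yields
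$$
\partial_\tau G_E=\alpha'h+\beta'r=-4\tan\tau\,(\alpha h+2\beta r)+(2L+1)\cos^2\tau\,(\cos^2\tau+5\sin^2\tau)\,r.
$$
Since $4\alpha|\tan\tau|\le2\cos^2\tau$, it follows that
$$
\partial_\tau G_E\ge r\cos^2\tau-4\varepsilon|\tan\tau|.\tag{8}
$$
We also have $|\partial_\tau G_E|\le C|\cos\tau|$ for every $\tau$. Use this bound when $|\cos\tau|\le\sqrt\varepsilon$, and (8) otherwise. In all cases, $\partial_\tau G_E\ge-C\sqrt\varepsilon$.

Now let $\cos^2\tau\ge\frac12$, so that $\alpha\ge\frac14$. By Lemma 3, some $u'\in\mathcal X$ satisfies $\langle V_E(q),q-u'\rangle\ge\varepsilon_0$. The deviation from $p$ to $u'$ gives
$$
\varepsilon\ge\langle\alpha V_E(q)+2\beta(p-q),p-u'\rangle\ge\varepsilon_0/4-C\sqrt r.
$$
For $\varepsilon\le\varepsilon_0/8$, this forces $r\ge r_0$ for an absolute $r_0>0$. Then (8) gives $\partial_\tau G_E\ge r_0/2-4\varepsilon$. Take $c_1=r_0/8$ and $\varepsilon_1$ small enough. ∎

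Let $(e_l,\varphi_l)$, $l=1,\dots,8$, enumerate $\{\pm(1,0),\pm(0,1)\}\times\{0,\frac\pi2\}$. For $\theta=(u,p_1,\dots,p_8,q_1,\dots,q_8)$, define
$$
f_A(\theta)=P_A(u)+\frac1\Gamma\sum_{l=1}^8\psi_l(u)\,G_A\big(p_l,q_l,\Gamma^2\langle e_l,\zeta\rangle+\varphi_l\big),\qquad\psi_l=\omega\Big(\frac{2\langle e_l,H_A\rangle}{\varepsilon_0}\Big),\tag{9}
$$
where $\Gamma\ge1$ is chosen below. The feasible set is $\Theta=\mathcal X^{17}$, which lies in the ball of radius 45. The minimizer controls $u$ and the $p_l$, and the maximizer controls the $q_l$. The pseudogradient is $\Sigma\nabla f_A$, where $\Sigma$ changes the sign of the blocks $q_l$. The *list* of $\theta$ consists of the nine labels of $u,q_1,\dots,q_8$.

**Lemma 5.** There are absolute $\Gamma$ and $\varepsilon_2>0$ such that, for every path $E$ and every $\theta\in\Theta$ with $\operatorname{gap}(\Sigma\nabla f_E,\theta)\le\varepsilon_2$, the list of $\theta$ contains the end of $E$.

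*Proof.* Suppose that the list does not contain the end and that the gap is at most $\varepsilon_1/\Gamma$. The constants $C$ below do not depend on $\Gamma$, since $G_E$ is bounded uniformly in $\tau$. By Lemma 3, $\|V_E(u)\|\ge\varepsilon_0$. We distinguish two cases.

*Both coordinates of $H_E(u)$ are smaller than $\varepsilon_0/2$ in absolute value.* Then $\|\nabla_yP_E\|^2\ge\varepsilon_0^2/2$. Moreover, $\|\nabla_yf_E-\nabla_yP_E\|\le C/\Gamma$. By (7), the deviation from $y$ to $y-\lambda_0\nabla_yP_E$ is feasible. So the gap is at least $\lambda_0\varepsilon_0^2/2-C/\Gamma$.

*Some $e\in\{\pm(1,0),\pm(0,1)\}$ satisfies $\langle e,H_E(u)\rangle\ge\varepsilon_0/2$.* Then $\psi_l=1$ if $e_l=e$, and $\psi_l=0$ if $e_l=-e$. The other $e_l$ are orthogonal to $e$. Therefore
$$
\langle\nabla_\zeta f_E,e\rangle\ge\Gamma\sum_{l:\,e_l=e}\partial_\tau G_E\big(p_l,q_l,\Gamma^2\langle e,\zeta\rangle+\varphi_l\big)-C.
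$$
Both pairs $(p_l,q_l)$ in this sum have gap at most $\varepsilon_1$ in the game $G_E$. Their parameters differ by $\pi/2$, so one of them has $\cos^2\tau\ge\frac12$. By Lemma 4, the right side is at least $\Gamma c_1-C$.

Also, $\langle e,\zeta\rangle\ge-2$, since otherwise $H_E=\zeta$ and $\langle e,H_E\rangle<0$. The deviation from $\zeta$ to $\zeta-e$ is thus feasible, and the gap is at least $\Gamma c_1-C$.

Fix $\Gamma$ so large that both lower bounds exceed $\lambda_0\varepsilon_0^2/4$. Then $\varepsilon_2=\min\{\varepsilon_1/\Gamma,\lambda_0\varepsilon_0^2/4\}$ has the required property. ∎

### Step 3. The games and the samples

Let $\mathcal W$ be the ball of radius 50 in the space of $\theta$. The function (9) depends on $A$ only through $b_A$ near the nine points $u,q_1,\dots,q_8$. By (5), Lemma 2 applies with $k=18$. For every subset $D$ of a path, it gives a function $\hat f_D$ that depends on $D$ alone. The first and second derivatives of all the functions $\hat f_D$ and $f_E$ are bounded on $\mathcal W$ by an absolute constant $B$.

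Let $\eta=\min\{1,m/(2N)\}$. Each path $E$ defines a law $\mathbb P_E$ as follows. With probability $1-\eta$, the sample $\xi$ is a blank symbol $\bot$. Otherwise, it is a uniformly random subset $D$ of $E$. For a constant $T\ge B+1$ and $w\in\mathcal W$, set
$$
R(w,\bot)=0,\qquad R(w,D)=\eta^{-1}\big(\hat f_D(w)-\tfrac T2\|w\|^2\big).
$$
Each $R(\cdot,\xi)$ is concave, and $\mathbb E[R(w,\xi)]=f_E(w)-\frac T2\|w\|^2$. In both games, the cost of the discriminator is
$$
J_{\rm d}=-R(w,\xi)+Q(x_{\rm g},x_{\rm d}).
$$

*Type Z.* The generator controls $(u,p_1,\dots,p_8)$. The discriminator controls $(q_1,\dots,q_8)$ and $w\in\mathcal W$. We take
$$
Q=\tfrac T2\|\theta\|^2-T\langle w,\theta\rangle,\qquad J_{\rm g}=-J_{\rm d}.
$$

*Type C.* The generator controls $\theta\in\Theta$. The discriminator controls $(w,w')\in\mathcal W\times\Theta$. We take
$$
Q=\tfrac T2\|\theta\|^2-T\langle w,\theta\rangle+\tfrac12\|w'-\theta\|^2,\qquad J_{\rm g}=T\langle\theta,\Sigma(w-w')\rangle+\tfrac12\|\theta-w'\|^2.
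$$
In each agent's own variable, the sampled costs are convex and the expected costs are strongly convex.

**Lemma 6.** There are absolute $T$ and $\varepsilon_3>0$ such that, in both games and under every $\mathbb P_E$, the inequality $\operatorname{err}(\boldsymbol x)\le\varepsilon_3$ implies that the list of $\theta$ contains the end of $E$.

*Proof.* Let $\operatorname{err}(\boldsymbol x)\le\varepsilon\le1/T$. The $w$-block of $\mathbb F$ is $T(w-\theta)-\nabla f_E(w)$. The deviation from $w$ to $\theta$ gives $T\|w-\theta\|^2\le\varepsilon+B\|w-\theta\|$, so $\|w-\theta\|\le(B+1)/T\le1$. The unit ball around $w$ then lies in $\mathcal W$, and the $w$-block has norm at most $\varepsilon$. Hence
$$
\|T(w-\theta)-\nabla f_E(\theta)\|\le\varepsilon+B(B+1)/T.
$$
For type Z, the $\theta$-block of $\mathbb F$ equals $T\Sigma(w-\theta)$. For type C, the deviation from $w'$ to $\theta$ gives $\|w'-\theta\|\le\sqrt\varepsilon$, so the $\theta$-block is within $(T+1)\sqrt\varepsilon$ of $T\Sigma(w-\theta)$. Since $\Theta$ has diameter at most 90, in both cases
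$$
\operatorname{gap}(\Sigma\nabla f_E,\theta)\le\varepsilon+90\big(\varepsilon+B(B+1)/T+(T+1)\sqrt\varepsilon\big).
$$
Choose $T$ large and then $\varepsilon=\varepsilon_3$ small, so that the right side is at most $\varepsilon_2$. Lemma 5 concludes the proof. ∎

For type C, the conclusion also holds when the Nash gap is below a suitable absolute constant. Indeed, if $\operatorname{err}(\boldsymbol x)>\varepsilon_3$, one agent has a feasible deviation with directional derivative below $-\varepsilon_3/2$. Moving a fraction $s$ of the way lowers its expected cost by at least $s\varepsilon_3/2-Cs^2$. This is a positive absolute constant for a suitable $s$.

### Step 4. Normalization and GAN form

The games have at most $3\cdot17(2m+2)\le n$ variables. We add variables fixed at zero to reach $n$. Dividing all variables by 100 ensures Assumption 1, and this change of variables leaves (2) and the Nash gap unchanged.

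Next, multiply the costs by $\sigma=c_2\min\{\rho,\sqrt\eta\}$. Then $\mathbb F$ is $C\sigma$-Lipschitz, and we may take
$$
\ell(\xi)=C\sigma\big(1+\eta^{-1}\mathbf 1_{\{\xi\ne\bot\}}\big),\qquad\mathbb E[\ell(\xi)^2]\le4C^2\sigma^2/\eta.
$$
For a small absolute $c_2$, Assumptions 2 and 3 hold. The threshold of Lemma 6 becomes $\sigma\varepsilon_3$. Since $m\ge n/306$, this is at least $c\min\{\rho,\sqrt{n/N}\}$. The threshold for the Nash gap scales in the same way. The alternative choice $\sigma=c_2\min\{\rho,\eta\}$ gives $\ell\le1$ and the bound in Remark 2.

It remains to write the discriminator's payoff in the form (1). Let $R$ and $Q$ now denote the rescaled functions, and list the finitely many possible samples as $\xi^{(1)},\xi^{(2)},\dots$. Represent $\xi^{(j)}$ by the data point $(0,j)\in\Omega_{\rm g}\times\mathbb R$. Define $g(z,x_{\rm g})=(x_{\rm g},0)$ and
$$
\log d\big((v',t),x_{\rm d}\big)=\chi(t^2)\,Q(v',x_{\rm d})+\sum_j\chi\big((t-j)^2\big)R(w,\xi^{(j)})-d_0,
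$$
where $d_0$ is large enough that $d\le1$. With $\phi=\log$, the constant $d_0$ cancels in (1), and $\Phi=\mathbb E[R]-Q=-\mathbb J_{\rm d}$.

### Step 5. The samples do not reveal the end

Fix a learner, and draw the path $E$ uniformly at random. Let $k$ be the number of non-blank samples. Let $\nu$ be the number of edges of $E$ that appear in none of them.

The likelihood of the data is $\eta^k(1-\eta)^{N-k}2^{-kM}$ for every path that contains all the observed edges, and it is zero for every other path. Given the data, $E$ is therefore uniform among the paths that contain the observed edges.

These edges split $\{0,\dots,M\}$ into $\nu+1$ directed fragments, where an isolated vertex counts as a fragment. A compatible path starts with the fragment containing $0$ and traverses the other $\nu$ fragments in an arbitrary order. So, if $\nu\ge1$, the end of $E$ is uniform among $\nu$ vertices. The list of the learner's output has at most nine elements. It contains the end with conditional probability at most
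$$
\min\{1,9/\nu\}\le\frac{10}{\nu+1},
$$
and the last bound is trivially valid for $\nu=0$.

Given $k$, the variable $\nu$ is binomial with parameters $M$ and $2^{-k}$. Hence
$$
\mathbb E\Big[\frac1{\nu+1}\,\Big|\,k\Big]=\frac{1-(1-2^{-k})^{M+1}}{(M+1)2^{-k}}\le2^{k-m}.
$$
Moreover, $\mathbb E[2^k]=(1+\eta)^N\le e^{m/2}$. The list thus contains the end with probability at most
$$
10\,(\sqrt e/2)^m\le10\,e^{-m/6}\le14\,e^{-n/612},
$$
where we used $m\ge n/102-2$. This bound holds on average over $E$, and hence for some $E$. Lemma 6 and Step 4 complete the proof. ∎

## Appendix E. Proof of Corollary 2

Use the games of type Z with $\eta=\rho=1$, so that $\sigma$ is an absolute constant, and draw $E$ uniformly. Write $y=(y',y'')$ with $y',y''\in\mathbb R^m$. The support of $b_{(i,j)}$ contains $(\zeta,y)$ only if $\|y'-a_i\|\le1$ or $\|y''-a_j\|\le1$. Each condition singles out at most one vertex. One evaluation of $(\Phi,\mathbb F)$ can therefore be simulated by 18 requests for the successor or predecessor of a vertex. We add nine successor requests for the list of the output.

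Since $m\ge7$, the total number of requests is at most $k=18\cdot2^{m-7}+9\le M/4$. Until a successor request hits the end, $E$ is uniform among the paths that contain the revealed edges. As in Step 5, each request then hits the end with probability at most $1/(M-k)$. The list therefore contains the end with probability at most $k/(M-k)\le1/3$. Lemma 6 gives the claim. ∎
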